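# Beating the Pooled Estimator with Sorted Storage: Minimax Rates for Non-randomly Distributed and Missing Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Distributed methods for incomplete data treat non-random storage as an obstacle and aim to match the estimator computed from the pooled records. However, if a file was sorted before some of its values were lost, the machine holding a record carries information about the lost value. We determine how much. Suppose that $N$ records are sorted by an unknown linear key and cut into $K$ blocks, that about $m$ records retain one variable entering the key, and that the log-odds of missingness are within $\tau$ of a logistic model. The minimax error for reproducing the estimator computed with no missing values is of order $(mK)^{-1/2}+\tau/K+1/m$, against $m^{-1/2}+\tau$ for a single machine. A three-round Address-Calibrated One-step Update (ACOU) attains this rate without knowing $\tau$ and without density assumptions. When $m\asymp N$, it has full-data efficiency under a logistic mechanism as soon as $K\to\infty$, and under any mechanism with bounded log-odds once $K/\sqrt N\to\infty$. We also treat approximately sorted files and several missing columns.

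**KEYWORDS:** Distributed algorithm; Minimax rate; Nonignorable missingness; Non-randomly distributed; One-step update

## 1. Introduction

Distributed estimators are usually judged against a global estimator that sees all records at once. For randomly allocated data, a few rounds of communication suffice to match it (Jordan, Lee, and Yang 2019). For non-random allocation, Wang et al. (2021) match it by drawing a pilot sample and applying the one-step update of Bickel (1975).

The same benchmark is used when values are missing. Shi et al. (2021) and Vazquez et al. (2026) develop distributed inverse probability weighting (IPW). Liu et al. (2026) allow both non-random allocation and missing values. They show that their three-round CPOU estimators match the global IPW estimator when the pilot size $n_0$ satisfies $n_0/\sqrt N\to\infty$.

Case III in the simulations of Liu et al. (2026) suggests a different question. There the file is sorted by the sum of the response and all covariates, including the covariate that goes missing. The machine number, which we call the *address*, therefore depends on the missing value, and pooling discards it. How much of the information lost to missingness can be recovered from addresses, when the sort key is unknown and its values are not stored?

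Several neighboring results are relevant.

- Auxiliary variables improve efficiency under missingness at random (Robins, Rotnitzky, and Zhao 1994; Kallus and Mao 2025).
- Rank information reduces variance in ranked set sampling and judgment post-stratification (Takahasi and Wakimoto 1968; MacEachern, Stasny, and Wolfe 2004). Subclassification reduces bias (Cochran 1968), and Hilbert curves extend stratification to several dimensions (He and Owen 2016).
- Interval data give bounds on regression parameters (Manski and Tamer 2002; Fankhauser and Peled 2026). There the intervals are observed, whereas ours must be learned.
- Comparisons can replace labels in prediction (Kane et al. 2017; Xu et al. 2020), and rankings can disclose private attributes (Rahman et al. 2014).

We know of no work that treats storage addresses as data in this problem, or that gives the optimal error in terms of the number of machines, the number of complete records and the degree of nonignorability.

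We give this error for one missing column. Our method has three steps. First, at most one record per machine and a linear program turn addresses into imputed values. Second, these values serve as instruments for the propensity score. Third, a pilot estimate is refined by a one-step update of an augmented IPW equation. With the same number of rounds and the same pilot condition as CPOU, the estimator goes below the semiparametric efficiency bound for pooled records and reaches the full-data covariance. It does so even in models that the pooled records do not identify.

Section 2 sets up the problem and Section 3 describes the method. Section 4 states the upper and lower bounds, Section 5 returns to Case III, and Section 6 concludes. All proofs are in the Supplementary Material below.

## 2. Problem Setup

Let $Z_i=(W_i,X_i)\in\mathcal Z=\mathcal W\times\mathcal X$, $i\le N$, be i.i.d. The vector $W_i$ is always observed, while $X_i\in\mathbb R^r$ is observed only if $\delta_i=1$. The target $\theta^*\in\Theta\subset\mathbb R^p$ minimizes $\mathbb E\,\ell(Z;\theta)$. Write $\psi=\nabla_\theta\ell$ and
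$$\widehat\theta_{full}=\arg\min_{\theta\in\Theta}\sum_{i=1}^N\ell(Z_i;\theta),\qquad U_{full}(\theta)=\frac1N\sum_{i=1}^N\psi(Z_i;\theta).$$
This estimator uses the missing values and cannot be computed. Its asymptotic covariance is $\Sigma_{full}=H^{-1}\mathbb E[\psi\psi^\top]H^{-1}$, where $H=\mathbb E\nabla_\theta\psi$ and both expectations are evaluated at $\theta^*$.

Record $i$ has address $A_i\in\{1,\dots,K\}$, and machine $k$ holds $n_k$ records. We observe $(W_i,\delta_i,\delta_iX_i,A_i)$. The *pooled records* are these data without $A_i$. No order is observed within a machine.

Consider a known family of keys $J_b(z)=\phi_0(z)+b^\top\phi(z)$, with $b$ in a compact convex set $\mathcal B\subset\mathbb R^q$. The file is *$\sigma$-sorted* if, for some unknown $\beta\in\mathcal B$,
$$A_i<A_j\quad\Longrightarrow\quad J_\beta(Z_i)\le J_\beta(Z_j)+\sigma. \tag{1}$$
Exact sorting has $\sigma=0$. The main example is the *linear key* $J_b(w,x)=x+b^\top w$ with $r=1$.

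Given $\mathcal D=(Z_i,A_i)_{i\le N}$, the $\delta_i$ are independent with success probabilities $\pi_i$ satisfying
$$\operatorname{logit}\pi_i=\log\rho+\gamma^{*\top}V_i+u_i,\qquad |u_i|\le\tau, \tag{2}$$
where $\gamma^*\in\Gamma\subset\mathbb R^d$. We consider two working models. **Model I** has $V=(1,W)$, and **Model II** has $V=(1,W,X)$.

The $u_i$ are arbitrary functions of $\mathcal D$, so they may depend on the missing values and on the machine. The bound $\tau$ plays the role of the sensitivity parameter of Tan (2006). The known offset $\rho\in[1/N,1]$ allows complete records to be rare, as in Zhang, Chakrabortty, and Bradic (2023). Their expected number is of order $m=N\rho$. Neither $\sigma$ nor $\tau$ is known.

Liu et al. (2026) work in Model I with $\rho=1$ and $\tau=0$. If the law of $Z$ is unrestricted, every regular estimator based on the pooled records then has asymptotic covariance at least
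$$\Sigma_{full}+H^{-1}\,\mathbb E\big[(\pi^{-1}-1)\operatorname{Var}(\psi\mid W)\big]\,H^{-1} \tag{3}$$
(Robins, Rotnitzky, and Zhao 1994). This bound applies to the global IPW estimator, and hence to CPOU.

In Model II the pooled records need not identify $\theta^*$. For example, take no $W$ and a binary $X$, with mean $0.5$ among complete records and mean $0.4$ or $0.6$ among incomplete ones. Both mechanisms are logistic in $X$, and they give the same pooled law.

## 3. Proposed Methods

### 3.1. Imputation from Addresses

Each complete record is *flagged* independently with probability $1/2$. Let $F_i$ be the flag, with $F_i=0$ for incomplete records. Each machine that has flagged records chooses one of them uniformly as its *anchor*.

For machine $k$, use only the anchors of the other machines. Let $(\widehat\sigma_k,\widehat b_k)$ be the lexicographically smallest $(t,b)\in[0,\infty)\times\mathcal B$ such that
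$$J_b(Z_i)\le J_b(Z_j)+t\quad\text{for all such anchors with }A_i<A_j. \tag{4}$$
This is a lexicographic linear program when $\mathcal B$ is a polytope. With $j$ ranging over anchors, put
$$\mathcal I_k=\Big[\max_{A_j<k}J_{\widehat b_k}(Z_j)-\widehat\sigma_k,\ \min_{A_j>k}J_{\widehat b_k}(Z_j)+\widehat\sigma_k\Big].$$
An empty maximum is $-\Lambda$ and an empty minimum is $\Lambda$, where $\Lambda$ bounds the keys.

For every record $i$ on machine $k$, complete or not, choose
$$\widetilde X_i\in\{x\in\mathcal X:\ J_{\widehat b_k}(W_i,x)\in\mathcal I_k\} \tag{5}$$
by a fixed measurable rule. If this set is empty, take a fixed point of $\mathcal X$. For a linear key and an interval $\mathcal X$, one can subtract $\widehat b_k^\top W_i$ from the midpoint of $\mathcal I_k$ and project onto $\mathcal X$.

### 3.2. The ACOU Algorithm

Let $\widetilde Z_i$ and $\widetilde V_i$ be $Z_i$ and $V_i$ with $\widetilde X_i$ in place of $X_i$. Given the flags, the unflagged records still obey a model of the form (2), with the odds halved. We therefore define
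$$\omega_i(\gamma)=\frac{2\delta_i(1-F_i)}{\rho}e^{-\gamma^\top V_i},\qquad \xi_i(\gamma)=1-\delta_i-\omega_i(\gamma),$$
$$G(\gamma)=\frac1N\sum_i\xi_i(\gamma)\widetilde V_i,$$
$$U(\theta,\gamma)=\frac1N\sum_i\Big[\psi(\widetilde Z_i;\theta)+\{\delta_i+\omega_i(\gamma)\}\{\psi(Z_i;\theta)-\psi(\widetilde Z_i;\theta)\}\Big].$$
Both functions involve $X_i$ only when it is observed. The function $G$ is an instrumental calibration equation in the style of Kott and Chang (2010) and Wang, Shao, and Kim (2014), with the instrument supplied by the storage layout. The function $U$ is an augmented IPW equation.

Each record enters the pilot sample $\mathcal P$ independently with probability $n_0/N$. Define $G_{\mathcal P}$ and $U_{\mathcal P}$ by replacing $N^{-1}\sum_i$ with $n_0^{-1}\sum_{i\in\mathcal P}$. Let $\Pi$ denote Euclidean projection.

**Algorithm 1** The ACOU algorithm.

*Round 1: Imputation and pilot estimate.*

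1. Each local machine sends its anchor and its pilot records, with their flags.
2. The central machine returns $(\widehat b_k,\mathcal I_k)$ and $\widehat\gamma_{\mathcal P}\in\arg\min_\Gamma|G_{\mathcal P}|$.

*Round 2: One-step update for $\gamma$.*

1. Each local machine sends its contributions to $G$ and $\nabla G$ at $\widehat\gamma_{\mathcal P}$.
2. The central machine returns $\widehat\gamma=\Pi_\Gamma\{\widehat\gamma_{\mathcal P}-(\nabla G)^{-1}G\}$ and $\widehat\theta_{\mathcal P}\in\arg\min_\Theta|U_{\mathcal P}(\cdot,\widehat\gamma)|$.

*Round 3: One-step update for $\theta$.*

1. Each local machine sends its contributions to $U$ and $\nabla_\theta U$ at $(\widehat\theta_{\mathcal P},\widehat\gamma)$.
2. The central machine outputs $\widehat\theta=\Pi_\Theta\{\widehat\theta_{\mathcal P}-(\nabla_\theta U)^{-1}U\}$.

An update is skipped if its matrix is singular. With comparable $n_k$, each machine exchanges $O(1+n_0/K)$ records in expectation and $O(p^2+d^2+q)$ further numbers. Apart from the anchor and the fitted key, this is the order of the cost of CPOU1.

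## 4. Theoretical Results

We write $|\cdot|$ for Euclidean and operator norms. All dimensions are fixed, and one constant $\Lambda\ge2$ appears in all assumptions.

**Assumption 1. (Convexity):** The sets $\Theta$ and $\Gamma$ are compact and convex with diameter at most $\Lambda$, and $0\in\Gamma$. The ball of radius $1/\Lambda$ about $\theta^*$ lies in $\Theta$. The eigenvalues of $\mathbb EVV^\top$, and of $\mathbb E\nabla_\theta\psi(Z;\theta)$ for $\theta\in\Theta$, are at least $1/\Lambda$.

**Assumption 2. (Smoothness and boundedness):** On $\mathcal Z\times\Theta$, the functions $\psi$, $\nabla_\theta\psi$ and $\nabla^2_\theta\psi$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $x$. On $\mathcal Z\times\Gamma$, $|z|\le\Lambda$ and $|\gamma^\top v|\le\log\Lambda$. Also $\tau\le\log\Lambda$.

**Assumption 3. (Storage):** The file is $\sigma$-sorted with $\sigma\le2\Lambda$, and $n_k\le\Lambda N/K$. For all $b\in\mathcal B$, $|J_b|\le\Lambda$ and
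$$|x-x'|^r\le\Lambda\,|J_b(w,x)-J_b(w,x')|. \tag{6}$$

Linear keys satisfy (6) with $r=1$. For $r\ge2$, the Hilbert curve maps $[0,1]$ onto $[0,1]^r$ and is Hölder continuous with exponent $1/r$ (see He and Owen 2016). Hence (6) holds for $J_b=\phi_0(x)+b^\top w$, where $\phi_0(x)$ is the first time the curve visits $x$. Every allocation is $2\Lambda$-sorted, so uninformative layouts are included. The law of $Z$ may be discrete, and $\beta$ need not be identified.

Define
$$h=\frac1K+\frac1m,\qquad a=h^{1/r}+\sigma^{1/r},\qquad s=h^{1/\max(r,2)}+\sigma^{1/r},$$
$$\Delta=\frac{s}{\sqrt m}+\tau a,\qquad \zeta=\frac{1+a/\rho}{n_0}.$$
For $r=1$,
$$\Delta\asymp\frac1{\sqrt{mK}}+\frac\tau K+\frac1m+\sigma\Big(\frac1{\sqrt m}+\tau\Big). \tag{7}$$

**Theorem 1.** *Under Assumptions 2 and 3, for every realization of $\mathcal D$,*
$$\mathbb E\Big[\frac1N\sum_i|\widetilde X_i-X_i|\,\Big|\,\mathcal D\Big]\le Ca,\qquad \mathbb E\Big[\frac1N\sum_i|\widetilde X_i-X_i|^2\,\Big|\,\mathcal D\Big]\le Cs^2,$$
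*where $C$ depends only on $\Lambda$ and the dimensions.*

Thus, under exact sorting by a linear key, the anchors reconstruct the whole column with average error $O(1/K+1/m)$. There is no logarithmic factor and no margin condition.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\alpha\in(0,1)$. There is a constant $C=\Lambda^{C_0}$, with $C_0$ depending only on $\alpha$ and the dimensions, such that in Model I, with probability at least $1-\alpha$,*
$$|\widehat\theta-\widehat\theta_{full}|\le C(\Delta+\zeta),\qquad |\widehat\theta-\theta^*|\le C(N^{-1/2}+\Delta+\zeta). \tag{8}$$
*The same holds in Model II if $K\ge C$ and $\sigma\le1/C$.*

The term $\zeta$ is the cost of using only three rounds. It is $O(\Delta)$ once $n_0\ge\min\{N,(1+a/\rho)/\Delta\}$. For an uninformative layout in Model I, $\Delta$ reduces to the pooled rate $m^{-1/2}+\tau$.

**Corollary 1.** *Under Assumptions 1–3, fix $\Lambda$ and the law of $Z$. In either model, if $\sqrt N(\Delta+\zeta)\to0$, then*
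$$\sqrt N(\widehat\theta-\widehat\theta_{full})\to_P0,\qquad \sqrt N(\widehat\theta-\theta^*)\to_d\mathcal N(0,\Sigma_{full}).$$
*The sandwich formula evaluated at the $\widetilde Z_i$ and $\widehat\theta_{\mathcal P}$ is consistent for $\Sigma_{full}$. When $\sigma=0$ and $n_0/\sqrt N\to\infty$, the condition holds in each of the following cases:*

*(a) $r$ is arbitrary, $\rho=1$, $\tau=0$ and $K\to\infty$;*

*(b) $r=1$, $mK/N\to\infty$, $m/\sqrt N\to\infty$ and $\tau\sqrt N/K\to0$.*

Part (a) removes the entire second term of (3), however slowly $K$ grows.

For the lower bound, the loss must depend on the missing variable.

**Assumption 4. (Relevance):** There are $\beta\in\mathcal B$, a law $P_0$ with target $\theta_0$, and a point $z_0=(w_0,x_0)\in\mathcal Z$ with $x_0$ interior to $\mathcal X$, such that:

(a) $P_0$ satisfies Assumption 1 with $2/\Lambda$ in place of $1/\Lambda$;

(b) $J_\beta(Z)<J_\beta(z_0)$ almost surely under $P_0$;

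(c) $\partial_x\psi$ is continuous near $(z_0;\theta_0)$ and nonzero at that point.

Part (c) holds at every point for a mean, and for logistic regression with an intercept.

**Theorem 3.** *Let $n_k=N/K$ and $N\to\infty$. Let $T$ range over all estimators, with unlimited communication and with $\beta$, $\sigma$ and $\tau$ known.*

*(a) Let $r=1$, let the keys be linear, and suppose that Assumption 4 holds and $N\Delta\to\infty$. In either model there is $c>0$ such that*
$$\liminf_N\ \inf_T\ \sup\ \mathbb P\big(|T-\widehat\theta_{full}|\ge c\Delta\big)\ge\frac13. \tag{9}$$
*The supremum is over laws, layouts and mechanisms satisfying (2) and Assumptions 1–3. The same holds for the event $|T-\theta^*|\ge c(N^{-1/2}+\Delta)$.*

*(b) Let $r\ge2$, let $\theta^*$ be the mean of $X\in[0,1]^r$, and let $K\le\sqrt N/6$. Suppose the file is sorted exactly by any known real function of $X$, with ties broken by index. Then (9) holds with $(m^{-1/2}+\tau)K^{-1/r}$ in place of $\Delta$. Here the supremum is over all laws of $X$ and all Model I mechanisms.*

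Part (a) shows that (7) is the minimax rate. The condition $N\Delta\to\infty$ can fail only when $K$ and $m$ are both of order $N$. Part (b) shows that Hilbert ordering is rate optimal among all keys for estimating a mean when $K\le\min(m,\sqrt N/6)$.

By part (a), the conditions in Corollary 1(b) are also necessary for any estimator to be uniformly within $o_P(N^{-1/2})$ of $\widehat\theta_{full}$. Table 1 lists the resulting thresholds.

**Table 1.** Exact sorting by an unknown linear key.

| Mechanism | Pooled records | Full-data equivalence with addresses, if and only if |
|---|---|---|
| Logistic in $W$, $m\asymp N$ | Covariance at least (3) | $K\to\infty$ |
| Logistic in $(W,X)$, $m\asymp N$ | Not identified in general | $K\to\infty$ |
| Arbitrary bounded log-odds | Not identified in general | $K/\sqrt N\to\infty$ |
| Logistic in $W$, $m\ll N$ | Rate $m^{-1/2}$ | $mK/N\to\infty$ and $m/\sqrt N\to\infty$ |

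## 5. Example

Case III of Liu et al. (2026) is a logistic regression of $y$ on an intercept and independent standard normal covariates. The variable $X=x_1$ may be missing, and $W=(y,x_2,\dots,x_{p-1})$. The file is sorted by $y+x_1+\dots+x_{p-1}$ and cut into equal blocks, so the key is linear with $\beta=(1,\dots,1)$. The covariates are unbounded, but the polynomial dependence on $\Lambda$ in Theorem 2 accommodates this.

**Corollary 2.** *In this design, let (2) hold in either model with $\rho=1$ and bounded $\tau$. Take fixed compact convex sets $\Theta,\Gamma,\mathcal B$ containing the true values, with $\theta^*$ interior and $0\in\Gamma$. Run ACOU with $\mathcal X=[-M,M]$ and $M=(\log N)^{2/3}$. If $K\ge N^\varepsilon(1+\tau\sqrt N)$ and $n_0\ge N^{1/2+\varepsilon}$ for some $\varepsilon>0$, then*
$$\sqrt N(\widehat\theta-\theta^*)\to_d\mathcal N(0,H^{-1}).$$

Here $H$ is the full-data Fisher information. Under the mechanism of Liu et al. (2026), the score of an incomplete pooled record is $-\mathbb E(\psi\mid W)$. Even with the covariate law known, the pooled records therefore carry only the information $H-\mathbb E[(1-\pi)\operatorname{Var}(\psi\mid W)]$.

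In their Cases I and II, the addresses are random or are functions of observed values, so they add nothing. Case III, on which the competing distributed methods perform worst, is thus the most informative of the three layouts.

## 6. Conclusion

When storage depends on values that are later lost, the pooled estimator is not the best attainable benchmark. For one missing column and $K\le m$, exact sorting acts like multiplying the number of complete records by $K$ and dividing the nonignorability bias by $K$. Three rounds attain this gain, and no procedure improves its order. Theorem 1 also has a privacy consequence, since deleting a column from most records of a sorted file does not conceal it.

The gain requires that the missing values entered the key, as in redaction or expiry after storage. It does not apply to values that never influenced the layout, and in that case the constant for ACOU may be worse than that for CPOU. For $r\ge2$ we have matching bounds only for the mean and for $K\le\min(m,\sqrt N/6)$. We have not studied finite-sample performance numerically.

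## Supplementary Material: Proofs

In S1 and S2, $C$ and $1/c$ denote constants of the form allowed in Theorem 2, which may change from line to line. They arise from $\Lambda$ through finitely many sums, products and fixed powers. By (2) and Assumption 2,
$$\rho/(2\Lambda^2)\le\pi_i\le\Lambda^2\rho.$$

### S1. Proof of Theorem 1

We use the support-constraint argument of Gärtner and Welzl (2001) and Calafiore and Campi (2005), followed by a telescoping sum. Condition on $\mathcal D$.

*Step 1: Few anchors determine the fit.* Let $(\widehat\sigma,\widehat b)$ solve (4) with all anchors included. Since $(\sigma,\beta)$ is feasible, $\widehat\sigma\le\sigma$.

Let $\mathcal C$ be the set of points of $[0,\infty)\times\mathcal B$ that are lexicographically smaller than $(\widehat\sigma,\widehat b)$. This set is convex, and it does not meet the intersection of the half-spaces in (4). By Helly's theorem in $\mathbb R^{q+1}$, some subfamily of at most $q+2$ of these sets has empty intersection. The subfamily must include $\mathcal C$, because the half-spaces share a point.

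Hence at most $q+1$ constraints already exclude $\mathcal C$. Call the at most $2q+2$ anchors in these constraints *essential*. If the anchor of machine $k$ is not essential, removing it preserves these constraints, so $(\widehat\sigma_k,\widehat b_k)=(\widehat\sigma,\widehat b)$.

*Step 2: The errors at the anchors telescope.* Put
$$y_i=\big(|\widetilde X_i-X_i|^r-2\Lambda\sigma\big)_+\le(2\Lambda)^r.$$
List the anchors as $j_1,\dots,j_L$ in machine order. Let $\mu_l=\max_{l'\le l}J_{\widehat b}(Z_{j_{l'}})$, with $\mu_0=-\Lambda$ and $\mu_{L+1}=\Lambda$. This sequence is nondecreasing.

Suppose $j_l$ is a nonessential anchor on machine $k$. The constraints involving it give $J_{\widehat b}(Z_{j_l})\in\mathcal I_k$. Therefore both $X_{j_l}$ and $\widetilde X_{j_l}$ lie in the set in (5). The length of $\mathcal I_k$ is at most $\mu_{l+1}-\mu_{l-1}+2\sigma$, so (6) gives $y_{j_l}\le\Lambda(\mu_{l+1}-\mu_{l-1})$. Summing over all anchors,
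$$\sum_{l=1}^Ly_{j_l}\le(2q+2)(2\Lambda)^r+4\Lambda^2. \tag{10}$$

*Step 3: From anchors to all records.* For a record $i$ on machine $k$, Jensen's inequality gives
$$\mathbb P(i\text{ is an anchor})=\frac{\pi_i}2\,\mathbb E\frac1{1+\sum_{j\ne i,\,A_j=k}F_j}\ge\frac{c\rho}{1+\rho N/K}=\frac c{Nh}.$$
The variable $y_i$ depends only on the anchors of other machines, so it is independent of this event. Taking expectations in (10) yields $\mathbb E\,N^{-1}\sum_iy_i\le Ch$.

Finally, $|\widetilde X_i-X_i|\le y_i^{1/r}+(2\Lambda\sigma)^{1/r}$. Jensen's inequality gives the first bound, and the second bound when $r\ge2$. When $r=1$, use $y_i^2\le2\Lambda y_i$. ∎

### S2. Proofs of Theorem 2 and the Corollaries

We first record two standard facts.

**Lemma 1.** *Let $f_i$ be independent random maps from a Euclidean set of fixed dimension and diameter at most $2\Lambda$ into a fixed Euclidean space. Suppose $M_i$ bounds both $|f_i|$ and its Lipschitz constant. Then*
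$$\mathbb E\sup\Big|\sum_i(f_i-\mathbb Ef_i)\Big|\le C\Big(\sum_i\mathbb EM_i^2\Big)^{1/2}.$$

*Proof.* Work coordinatewise and symmetrize. Given the $f_i$, the Rademacher sum has standard deviation at most $(\sum M_i^2)^{1/2}$ at each point, and it is sub-Gaussian for the metric $(\sum M_i^2)^{1/2}|t-t'|$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) bounds its expected supremum by $C(\sum M_i^2)^{1/2}$. Now apply Jensen's inequality. ∎

**Lemma 2.** *Let $Q$ be a map on a compact convex set $\mathcal T$, with an $L$-Lipschitz Jacobian satisfying $v^\top\nabla Q\,v\ge\lambda|v|^2$. Suppose $\sup|Q_0-Q|\le\eta$. Let $t_0$ minimize $|Q_0|$, and put $t_1=\Pi_{\mathcal T}\{t_0-\nabla Q(t_0)^{-1}Q(t_0)\}$. Then, for every $t^*\in\mathcal T$,*
$$|t_0-t^*|\le\frac{2(|Q(t^*)|+\eta)}\lambda,\qquad |t_1-t^*|\le\frac{|Q(t^*)|}\lambda+\frac L{2\lambda}|t_0-t^*|^2.$$

*Proof.* We have $\lambda|t_0-t^*|\le|Q(t_0)-Q(t^*)|$ and $|Q(t_0)|\le|Q(t^*)|+2\eta$, which give the first bound. For the second, expand $Q(t^*)$ about $t_0$, use $|\nabla Q(t_0)^{-1}|\le1/\lambda$, and note that projection is nonexpansive. ∎

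**Proof of Theorem 2.** The definitions give $a\le Cs$, $s^2\le Ca$ and $\Delta\ge1/m$. We may assume that $\Delta+\zeta\le c$ for a sufficiently small $c$, since otherwise (8) follows from the boundedness of $\Theta$. In particular, $N\ge m\ge1/c$.

*Step 1: Conditional means.* Let $\mathcal F$ be generated by $\mathcal D$, the flags and the anchors. A bar denotes conditional expectation given $\mathcal F$. The $\widetilde X_i$ are $\mathcal F$-measurable, and the $\delta_i$ are independent given $\mathcal F$. An unflagged record is complete with conditional probability $\pi_i'=\pi_i/(2-\pi_i)$, whose odds are half those of $\pi_i$. Hence
$$\bar\xi_i(\gamma)=(1-F_i)(1-\pi_i')\big\{1-e^{(\gamma^*-\gamma)^\top V_i+u_i}\big\}. \tag{11}$$

Direct subtraction gives
$$D(\theta,\gamma):=U-U_{full}=\frac1N\sum_i\xi_i(\gamma)\{\psi(\widetilde Z_i;\theta)-\psi(Z_i;\theta)\}.$$
Put $e_i=|\widetilde X_i-X_i|$. By (11) and Assumption 2,
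$$|\bar G(\gamma^*)|\le C\tau,\qquad |\bar D|+|\nabla_\theta\bar D|\le C(|\gamma-\gamma^*|+\tau)\frac1N\sum_ie_i. \tag{12}$$

*Step 2: Fluctuations.* Let $B_i=1+\delta_i(1-F_i)/\rho$. The function $\xi_i$ and its first two derivatives are bounded by $CB_i$. Also $\mathbb E(B_i\mid\mathcal F)\le C$ and $\mathbb E(B_i^2\mid\mathcal F)\le C/\rho$. We claim that the following bounds hold in expectation, with suprema over $\Theta\times\Gamma$ understood:

- (i) $N^{-1}\sum e_i\le Ca$ and $N^{-1}\sum B_i\le C$.
- (ii) $|G-\bar G|+|\nabla G-\nabla\bar G|\le Cm^{-1/2}$.
- (iii) $|D-\bar D|+|\nabla_\theta D-\nabla_\theta\bar D|\le Csm^{-1/2}$.
- (iv) $|G_{\mathcal P}-G|\le C(n_0\rho)^{-1/2}$ and $|U_{\mathcal P}-U|\le C\zeta^{1/2}$.
- (v) $U_{full}$, $\nabla U_{full}$, $N^{-1}\sum V_iV_i^\top$ and $N^{-1}\sum(F_i-\pi_i/2)V_iV_i^\top$ are within $CN^{-1/2}$ of their means.

Bound (i) follows from Theorem 1 and the first moment of $B_i$. For (ii) and (iii), apply Lemma 1 given $\mathcal F$, with $M_i=CB_i/N$ and $M_i=CB_ie_i/N$ respectively, and use Theorem 1.

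For (iv), condition on everything except $\mathcal P$. Take $M_i=CB_i1\{i\in\mathcal P\}/n_0$ for $G$, and $M_i=C(1+B_ie_i)1\{i\in\mathcal P\}/n_0$ for $U$. The second choice gives $C\{(1+s^2/\rho)/n_0\}^{1/2}\le C\zeta^{1/2}$. For (v), take $M_i=C/N$, conditioning on $\mathcal D$ for the last average.

By Markov's inequality, after enlarging $C$, bounds (i)–(v) hold together with probability at least $1-\alpha$. We work on this event. By (i), $\nabla G$ is $C$-Lipschitz in $\gamma$ and $\nabla_\theta U$ is $C$-Lipschitz in $\theta$.

*Step 3: The propensity parameter.* By (11),
$$\nabla\bar G(\gamma)=\frac1N\sum_i(1-F_i)\,c_i(\gamma)\,\widetilde V_iV_i^\top,\qquad c\le c_i(\gamma)\le C.$$
By (v) and $1-\pi_i/2\ge1/2$, the matrix $N^{-1}\sum(1-F_i)V_iV_i^\top$ has eigenvalues at least $1/(4\Lambda)$.

In Model I, $\widetilde V_i=V_i$. In Model II, replacing $\widetilde V_i$ by $V_i$ changes $\nabla\bar G$ by at most $Ca$, which is small because $K$, $m$ and $1/\sigma$ are large. In both cases (ii) gives $v^\top\nabla G\,v\ge c|v|^2$ throughout $\Gamma$.

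By (12) and (ii), $|G(\gamma^*)|\le C(\tau+m^{-1/2})$. Lemma 2, bound (iv) and $\tau^2\le C\tau$ now yield
$$|\widehat\gamma-\gamma^*|\le C\{\tau+m^{-1/2}+(n_0\rho)^{-1}\}. \tag{13}$$

*Step 4: The parameter of interest.* Combining (12), (13), (i) and (iii), we obtain at $\gamma=\widehat\gamma$
$$\sup_\theta\big(|D|+|\nabla_\theta D|\big)\le C\Big\{\frac s{\sqrt m}+a\tau+\frac a{\sqrt m}+\frac a{n_0\rho}\Big\}\le C(\Delta+\zeta). \tag{14}$$

By (v), the full empirical loss is $1/(2\Lambda)$-strongly convex, and its gradient at $\theta^*$ has norm at most $CN^{-1/2}$. Thus $|\widehat\theta_{full}-\theta^*|\le CN^{-1/2}$. In particular, $\widehat\theta_{full}$ is interior and $U_{full}(\widehat\theta_{full})=0$.

By (14), the map $Q=U(\cdot,\widehat\gamma)$ satisfies the hypothesis of Lemma 2 with $\lambda=1/(4\Lambda)$, and $|Q(\widehat\theta_{full})|\le C(\Delta+\zeta)$. Applying that lemma with $t^*=\widehat\theta_{full}$ and $\eta=C\zeta^{1/2}$ proves (8). ∎

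**Proof of Corollary 1.** Since $s\le\sqrt N\Delta\to0$, we have $K\to\infty$ and $\sigma\to0$. Hence Theorem 2 eventually applies in both models, for each $\alpha$. The limit law follows from the usual asymptotic normality of $\widehat\theta_{full}$.

Lemma 2 also gives $\widehat\theta_{\mathcal P}\to_P\theta^*$. Consistency of the sandwich formula then follows from Assumption 2, Theorem 1 and the law of large numbers.

In case (a), $\sqrt N\Delta=s\to0$ and $\zeta\le C/n_0$. In case (b), $\sqrt N\Delta\to0$ by (7). Also $a/\rho=N/(mK)+N/m^2\to0$, so again $\zeta\le C/n_0$. ∎

**Proof of Corollary 2.** All covariates lie in $[-M,M]$ outside an event of probability at most $2Npe^{-M^2/2}\to0$. Conditionally on their doing so, the records are i.i.d. with truncated normal covariates and the same logistic regression. Thus $\theta^*$ is unchanged.

Assumptions 1–3 then hold with $\sigma=0$ and $\Lambda=e^{O(M)}$, so the constant in Theorem 2 is $N^{o(1)}$. In particular, it is eventually smaller than $K$. Since $\sqrt N(\Delta+\zeta)=O(N^{-\varepsilon/2})$, the estimator is within $o_P(N^{-1/2})$ of the full-data maximum likelihood estimator. ∎

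### S3. Proof of Theorem 3

*A coupling.* We construct two data sets, labelled $+$ and $-$. Independently for each $i$, declare the record *special* with probability $\epsilon$. Independently of this, declare it complete with probability $\rho/(1+\rho)\le\min(\rho,1/2)$. The two data sets share these declarations and the values of all ordinary records.

A special record takes one of two values, not taken by ordinary records, according to a bit. The bit has mean $(1\pm\nu')/2$ if the record is complete and $(1\pm\nu)/2$ otherwise. We use two choices.

- **(N)** Take $\nu=1-e^{-\tau}\ge\tau/\Lambda$ and $\nu'=0$. The odds of being complete are $\rho$ at ordinary values and $\rho/(1\pm\nu)$ at special values, so (2) holds with $\gamma^*=0$. The complete bits can be taken identical in the two data sets.
- **(R)** Take $\nu'=\nu$. The odds are $\rho$ everywhere, and the expected number of complete special records is at most $m\epsilon$. For $\nu\le1/2$, the Kullback–Leibler divergence per bit is at most $4\nu^2$. By the inequalities of Pinsker and Jensen, the complete bits can be coupled to agree outside an event of probability $(2m\epsilon\nu^2)^{1/2}$. For $\nu=1$, we use instead that there are no complete bits outside an event of probability $m\epsilon$.

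Couple the incomplete bits monotonically. Each is then $1$ under $+$ and $0$ under $-$ with probability $\nu$, and is otherwise the same in both.

Suppose that, with probability at least $3/4-o(1)$, the observed data coincide while the two targets differ by at least $2t$. Then any estimator errs by at least $t$, under one of the two laws, with probability at least $3/8-o(1)$. It therefore suffices to arrange this.

*Proof of (a).* By Assumption 4(c), there is $g_0>0$ such that $z_1=(w_0,x_0+g)$ satisfies
$$|\psi(z_1;\theta)-\psi(z_0;\theta)|\ge cg\quad\text{for }0<g\le g_0,\ |\theta-\theta_0|\le g_0. \tag{15}$$
Draw ordinary records from $P_0$, and let bits $0$ and $1$ correspond to $z_0$ and $z_1$. If $\epsilon\le c_0$ for a small constant $c_0$, both laws satisfy Assumption 1 and their targets are within $g_0/2$ of $\theta_0$. Their full-data estimators are then roots within $g_0$ of $\theta_0$, with probability tending to one.

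Choose the row of the following table whose term in (7) is largest. Row 2 is needed only when $K\le m$, since otherwise row 3 dominates it.

| Row | Term | $g$ | $\epsilon$ | Bits |
|---|---|---|---|---|
| 1 | $\tau/K$ | $g_0$ | $c_0/K$ | (N) |
| 2 | $(mK)^{-1/2}$ | $g_0$ | $c_0/K$ | (R), $\nu=\frac12\sqrt{K/m}$ |
| 3 | $1/m$ | $g_0$ | $c_0/m$ | (R), $\nu=1$ |
| 4 | $\sigma\tau$ | $\min(\sigma,g_0)$ | $c_0$ | (N) |
| 5 | $\sigma m^{-1/2}$ | $\min(\sigma,g_0)$ | $c_0$ | (R), $\nu=\frac12m^{-1/2}$ |

In the chosen row, $g\epsilon\nu\ge c\Delta$, and hence $N\epsilon\nu\to\infty$. We next check that the addresses coincide, breaking all ties by index.

- In rows 1 and 2, sort exactly. The special records have the largest keys. By Markov's inequality, they all fit on machine $K$ outside an event of probability $c_0$.
- In row 3, sort exactly. Within each data set all special records have the same key, so the two orderings are identical.
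- In rows 4 and 5, sort as though every $z_1$ were $z_0$. This layout does not depend on the bits, and it is $\sigma$-sorted because $g\le\sigma$.

For small $c_0$, the observed data therefore coincide with probability at least $3/4$.

The number $S$ of incomplete records whose bits differ is binomial with mean at least $N\epsilon\nu/2$. Thus $S\ge N\epsilon\nu/4$ with probability tending to one. When the complete bits agree,
$$U^+_{full}(\theta)-U^-_{full}(\theta)=\frac SN\{\psi(z_1;\theta)-\psi(z_0;\theta)\}.$$
Evaluate this at $\widehat\theta^-_{full}$. Since $U^+_{full}$ is $\Lambda$-Lipschitz, (15) gives
$$\Lambda\,|\widehat\theta^+_{full}-\widehat\theta^-_{full}|\ge cgS/N\ge c\Delta.$$
This proves (9).

The population scores satisfy the same identity, with a coefficient of at least $\epsilon\nu/2$ in place of $S/N$. The two values of $\theta^*$ therefore also differ by at least $c\Delta$.

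For the term $N^{-1/2}$, take $g=g_0$, $\epsilon=c_0$ and (R) with $\nu=\frac12N^{-1/2}$. The targets differ by at least $cN^{-1/2}$. The full data sets have divergence at most $c_0$, so they can be coupled to agree with probability at least $3/4$.

*Proof of (b).* Take $3K+1$ points of a cubic grid in $[0,1]^r$ with spacing $g\ge cK^{-1/r}$. Use (N), or (R) with $\nu=c_0m^{-1/2}$, whichever has the larger $\nu$. Then $\nu\ge c(m^{-1/2}+\tau)$ and $N\nu\to\infty$.

If two of the points have the same key, make every record special, with these two values. The addresses then depend only on the indices.

Otherwise, list the points by increasing key as: single point, pair 1, single point, pair 2, …, pair $K$, single point. Give mass $1/(4K)$ to each of the two outer single points. Give mass $1/(2K)$ to every other single point and to every pair. Records in pairs are special, and their pair numbers are shared by the two data sets.

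Pair $k$ occupies the quantile levels from $(k-3/4)/K$ to $(k-1/4)/K$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that an empirical distribution function deviates by more than $t$ by $2e^{-2Nt^2}$. Taking $t=1/(4K)$, every pair $k$ lies wholly on machine $k$ outside an event of probability
$$2e^{-N/(8K^2)}\le2e^{-9/2}<0.03.$$
In both constructions, for small $c_0$, the observed data thus coincide with probability at least $3/4$.

Some coordinate separates the two points by at least $g$ in at least a fraction $1/r$ of the pairs. In every pair, assign bit $1$ to a point that is weakly larger in this coordinate. When the complete bits agree, the two sample means differ in this coordinate by at least $gS'/N$, where $S'$ is binomial with mean at least $N\nu/(4r)$. With probability tending to one, this is at least $c(m^{-1/2}+\tau)K^{-1/r}$. ∎
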